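# The sample cost of completing a low-rank joint PMF from projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—A joint PMF of low non-negative rank can be completed from its low-order marginals, so it can be learned from records in which most entries are missing. We ask how many records this takes when the only assumption on the PMF is that its rank is at most $F$. Each record shows a random fraction $p$ of the $N$ variables, chosen independently of their values: either every entry is kept independently, or $d\ge 2F-1$ entries are chosen uniformly. We prove that telling apart two such PMFs at $\ell_1$ distance $\varepsilon$ takes on the order of $p^{-\kappa}\varepsilon^{-2}$ records in the worst case, where $\kappa=\max\{2F-1,\,4F-6\}$. The constants depend only on $F$, and the lower bound needs $N\ge\max\{4,2F-1\}$, $pN\ge1$ and small $\varepsilon$. Estimating the PMF on alphabets of size $I$ costs at most a further factor $NI$, up to a logarithm. For fixed $F\ge22$, $I$ and $d$ we remove this factor: the minimax $\ell_1$ error from $M$ records is $\min\{1,N^{2F-3}/\sqrt M\}$, up to constants and the square root of a logarithm.

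## I. Introduction

Suppose that a database holds $M$ independent records of $N$ discrete variables, and that each record shows only a few of them. A table of movie ratings is the usual example. We would like to know the joint Probability Mass Function (PMF) of all the variables, since every predictor of the missing entries can be computed from it.

Kargas and Sidiropoulos [1] proposed to model this PMF as a non-negative tensor of rank $F$, and to fit the model to low-order marginals. Their argument is statistical: marginals can be estimated from incomplete records, whereas the full table cannot. Later work has largely studied identifiability from exact marginals, for generic factors [2], [4] or structured ones [3]. Maximum likelihood from partial observations was developed in [5], and optimal rates for complete records are studied in [6]. These results do not say what the missing entries cost.

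In this paper we determine that cost in the worst case. We assume no genericity, no separation between the latent classes, and no lower bound on their weights.

It is classical that marginals of order $2F-1$ are necessary in this setting [7], and they are also sufficient. The closest quantitative result is due to Chen and Moitra [8]. They showed that two binary PMFs of rank $F$ at distance $\varepsilon$ differ by $\mathrm{poly}(N,1/\varepsilon,2^F)^{-O(F)}$ in some moment of order at most $2F$. Gordon et al. [9] obtain near-optimal parameter recovery from complete records, assuming separated classes. Sharp erasure exponents are known for population recovery [10], where the components are point masses and the loss is $\ell_\infty$.

A given set of $2F-1$ variables is visible with probability about $p^{2F-1}$. This suggests a cost of $p^{-(2F-1)}$, in line with the role that the first $2F-1$ moments play for Gaussian mixtures [11]. We show that the guess is right only for $F\le2$. For $F\ge3$ the exponent is $4F-6$.

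The reason is that two PMFs can spend one component each on the same very active class. That class often produces the rare patterns on which the other $2F-2$ components differ. A signal of size $p^{2F-3}$ must then be detected against noise of constant size. Our main task is to prove that nothing worse can happen, and that for large $F$ and short records, estimation is essentially no harder than testing.

The upper bounds use the interpolation formula of Kergin and Micchelli [12], applied at the components of the two PMFs. The estimator also borrows three ideas: fixing a few factor entries and solving for the rest [13], [8], reducing dimension before a second fit [11], and minimum distance selection [14].

### A. Notation

We write $[N]=\{1,\dots,N\}$. Each variable takes at most $I\ge2$ values. A product PMF is written $a=a_1\otimes\cdots\otimes a_N$. The set $\mathcal P_F$ consists of all mixtures $\sum_{f=1}^F\lambda_fa^f$ of product PMFs. These are the simplex-constrained CPD models of [1], with $a^f_n=\mathbf A_n(:,f)$. Zero weights and repeated components are allowed.

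For a possibly signed array $D$, its marginal on $S\subseteq[N]$ is $D_S$. We put $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and $P\wedge Q$ is the entrywise minimum. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $F$, except in Section V-B, where they may also depend on $I$.

## II. Interpolation Preliminaries

Let $a^1,\dots,a^r$ be product PMFs, not necessarily distinct. We call them *nodes*. For $S=\{n_1<\dots<n_\ell\}$ with $\ell<r$, put $n_0=0$ and $n_{\ell+1}=N+1$. Let $b^S$ be the product PMF on the variables outside $S$ that uses $a^k_m$ when $n_{k-1}<m<n_k$.

**Lemma 1.** *For every $i\in[r]$,*
$$a^i=\sum_{|S|<r}b^S\otimes\bigotimes_{k=1}^{|S|}\big(a^i_{n_k}-a^k_{n_k}\big).\tag{1}$$
*Consequently, every linear combination $D$ of the nodes satisfies*
$$\|D\|_1\le\sum_{|S|<r}2^{|S|}\|D_S\|_1.\tag{2}$$

*Proof.* Telescoping gives $a^i=a^1+\sum_n a^1_{<n}\otimes(a^i_n-a^1_n)\otimes a^i_{>n}$. Expand each $a^i_{>n}$ in the same way around $a^2$, then the new tails around $a^3$, and so on. After $r$ rounds, every remaining term contains the factor $a^i_{n_i}-a^i_{n_i}=0$. This proves (1).

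The tensor product over $k$ in (1) is the image of $a^i_S$ under $\bigotimes_k(\mathrm{Id}-a^k_{n_k}\mathbf 1^T)$. This map does not depend on $i$, and its $\ell_1$ operator norm is at most $2^{|S|}$. Linearity gives (2). ∎

For sharp bounds we average (1) over the order of the variables. Fix a function $\varphi$ of all the variables with $|\varphi|\le1$, and a level $1\le\ell<r$. For $t$ in the probability simplex of $\mathbb R^{\ell+1}$, let $q^t$ be the product PMF with factors $q^t_n=\sum_{k=1}^{\ell+1}t_ka^k_n$. Let $E_n[a]$ be the operator that averages variable $n$ with respect to $a_n$. For $|S|=\ell$ define
$$\Psi^t_S=\frac1{\ell!}\sum_{(n_1,\dots,n_\ell)}\ \prod_{k=1}^\ell\big(\mathrm{Id}-E_{n_k}[a^k]\big)\prod_{m\notin S}E_m[q^t]\ \varphi,\qquad \psi_S=\mathbb E_t\Psi^t_S .$$
The sum is over the orderings of $S$, and $t$ is uniform on the simplex. Both functions depend only on $x_S$.

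For a family of functions $\Psi=(\Psi_S)_{|S|=\ell}$ and non-negative measures $\nu=(\nu_S)$, write
$$\|\Psi\|_\nu^2=\sum_{|S|=\ell}\|\Psi_S\|^2_{L^2(\nu_S)}.$$
The subscript $P\wedge Q$ will stand for the family $(P_S\wedge Q_S)$.

**Lemma 2.**

(a) *If $D$ is a linear combination of the nodes with total mass zero, then $\langle\varphi,D\rangle=\sum_{1\le|S|<r}\langle\psi_S,D_S\rangle$.*

(b) *We have $\|\Psi^t_S\|_\infty\le2^\ell$, and $\langle\Psi_S^t,a^i_S\rangle=0$ for $i\le\ell$.*

(c) *For $i\le\ell+1$, $\ \|\Psi^t\|_{a^i}\le\prod_{k=1}^\ell(t_i^{-1/2}+t_k^{-1/2})$.*

(d) *If $\varphi$ is fixed and every entry of every factor $a^k_n$ changes by at most $\eta$, then $\psi_S$ changes by at most $2^\ell NI\eta$ in supremum norm.*

*Proof.* (a) Give the variables independent uniform times in $[0,1]$, and apply (1) in the order of these times. For a fixed $S$, its ordering is uniform. The $\ell+1$ gaps cut out by its times form an independent uniform point $t$ of the simplex. Given these, each other variable falls in gap $k$ with probability $t_k$, independently. Thus $b^S$ averages to $q^t_{[N]\setminus S}$. Pair the averaged identity with $\varphi$ and use linearity. The term $S=\emptyset$ vanishes because $D$ has mass zero.

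(b) Each operator $\mathrm{Id}-E_{n_k}[a^k]$ has norm at most 2. Its image has mean zero in variable $n_k$ under $a^k$.

(c) Let
$$g_S=\prod_{n\in S}(\mathrm{Id}-E_n[q^t])\prod_{m\notin S}E_m[q^t]\,\varphi .$$
These are orthogonal components of $\varphi$ in $L^2(q^t)$, so $\sum_S\|g_S\|^2_{L^2(q^t)}\le1$. Since $(\mathrm{Id}-E_n[a])E_n[q^t]=0$, each summand of $\Psi_S^t$ equals $\prod_k(\mathrm{Id}-E_{n_k}[a^k])\,g_S$.

Now $q^t_n\ge t_ia^i_n$ and $q^t_n\ge t_ka^k_n$. Hence $\mathrm{Id}-E_n[a^k]$ maps $L^2(q_n^t)$ to $L^2(a^i_n)$ with norm at most $t_i^{-1/2}+t_k^{-1/2}$. Hilbert space operator norms multiply under tensor products, which proves (c).

(d) Replace the $N$ averaging operators one at a time. Each changes by at most $I\eta$ in norm. ∎

## III. Problem Formulation

A record is a pair $(S,X_S)$, where $X\sim P\in\mathcal P_F$ and $S$ is independent of $X$. We consider two laws for $S$.

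- **Model U:** $S$ is uniform among the sets of size $d$, where $2F-1\le d\le N$. We put $p=d/N$.
- **Model B:** each variable belongs to $S$ independently with probability $p\in(0,1]$.

The squared Hellinger distance between the record laws of $P$ and $Q$ is
$$h^2=h(P,Q)^2=\mathbb E_S\,H^2(P_S,Q_S).$$
Let $R(M)$ be the infimum of all $\varepsilon$ for which some estimator based on $M$ independent records has $\|\hat P-P\|_1\le\varepsilon$ with probability at least $0.9$, for every $P\in\mathcal P_F$. From now on,
$$r=2F,\qquad\kappa=\max\{2F-1,\,4F-6\}.$$

**Theorem 1.** *In both models, for all finite alphabets and all $P,Q\in\mathcal P_F$,*
$$\|P-Q\|_1^2\lesssim p^{-\kappa}\,h(P,Q)^2.\tag{3}$$
*Conversely, let $N\ge\max\{4,2F-1\}$ and $pN\ge1$. There is $c_F>0$ such that, for every $0<\varepsilon\le c_F$, some binary $P,Q\in\mathcal P_F$ satisfy $\|P-Q\|_1\ge\varepsilon$ and $h^2\lesssim p^\kappa\varepsilon^2$.*

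Testing $P$ against $Q$ with error probabilities at most $0.1$ takes $\Theta(h^{-2})$ records [15]. Under the conditions of the converse, the worst-case cost of testing is therefore $\Theta_F(p^{-\kappa}\varepsilon^{-2})$.

**Theorem 2.** *In both models, if $N\ge\max\{4,2F-1\}$ and $pN\ge1$, then*
$$\min\Big\{1,\frac1{\sqrt{Mp^\kappa}}\Big\}\lesssim R(M)\lesssim\sqrt{\frac{NI\log(NIM)}{Mp^\kappa}}.$$

In Model U with fixed $d$, the extra factor $N$ changes the exponent of the sample size. The next result shows that for large $F$ it is the lower bound that is correct.

**Theorem 3.** *Let $F\ge22$. In Model U,*
$$c(F)\min\Big\{1,\frac{(N/d)^{2F-3}}{\sqrt M}\Big\}\le R(M)\le C(F,I)\,N^{2F-3}\sqrt{\frac{\log(NM)}M},$$
*where the constants are positive and depend only on the indicated arguments.*

Thus, for fixed $F\ge22$, $I$ and $d$, a small error $\varepsilon$ costs $N^{4F-6}\varepsilon^{-2}$ records, up to a logarithm. We prove the upper bounds in Sections IV and V, and the lower bounds in Section VI.

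## IV. Hellinger Distance and Latent Variable Models

Take as nodes the $r$ components of $P$ and $Q$, in any order. Until the last subsection we work in Model U with $d=r-1$. Marginalization does not increase $H$, so
$$\sum_{|S|=\ell}H^2(P_S,Q_S)\le N^\ell h^2\qquad(\ell<r).\tag{4}$$

We have the pointwise identity
$$|P-Q|=(\sqrt P-\sqrt Q)^2+2|\sqrt P-\sqrt Q|\sqrt{P\wedge Q}.$$
By Cauchy–Schwarz and (4), any family $\Psi$ at level $\ell$ that is bounded by $2^\ell$ satisfies
$$\Big|\sum_{|S|=\ell}\langle\Psi_S,P_S-Q_S\rangle\Big|\le2^\ell N^\ell h^2+2N^{\ell/2}h\,\|\Psi\|_{P\wedge Q}.\tag{5}$$

The last norm involves only mass that $P$ and $Q$ share. Such mass belongs to two nodes at once, and either node can be used in Lemma 2(c). This is the source of the exponent $4F-6$.

### A. The shared mass

For a nonempty $W\subseteq[\ell+1]$, put $t_W=\max_{i\in W}t_i$ and
$$G_W(t)=\min\Big\{N^{\ell/2},\ \prod_{k=1}^\ell\big(t_W^{-1/2}+t_k^{-1/2}\big)\Big\}.$$
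Put $G_\emptyset=N^{\ell/2}$.

**Lemma 3.** *If $|W|=j\le2$, then*
$$N^{\ell/2}\,\mathbb E_tG_W(t)\lesssim\begin{cases}N^{\ell-j},&\ell>2j,\\ N^{\ell/2}\log(2N),&\ell=2j,\\ N^{\ell/2},&\ell<2j.\end{cases}$$
*If $\ell+1\notin W$, inserting the indicator of $\{t_{\ell+1}\le\tau\}$ in the expectation multiplies this bound by $\tau$.*

*Proof.* Let $U$ be uniform on $[0,1]^{\ell+1}$. The event $\sum_kU_k\le1$ has probability $1/(\ell+1)!$. Given this event, $U/\sum_kU_k$ has the law of $t$ and dominates $U$ in every coordinate. Hence
$$\mathbb EG(t)\le(\ell+1)!\,\mathbb EG(U)\tag{6}$$
for every $G\ge0$ that is nonincreasing in each coordinate. This applies to $G_W$, with or without the indicator.

The case $j=0$ is immediate. For $j\ge1$, condition on $U_W=y$ and on the index attaining this maximum. The coordinates are then independent, and each equals $y$ or is uniform on $[0,y]$ or $[0,1]$. So each factor of the product has mean at most $3y^{-1/2}$. Since $U_W$ has density $jy^{j-1}$,
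$$\mathbb EG_W(U)\lesssim\int_0^1\min\{N,1/y\}^{\ell/2}\,y^{j-1}\,dy,$$
which gives the three cases. If $\ell+1\notin W$, then $G_W(U)$ does not involve $U_{\ell+1}$, and the last claim follows. ∎

**Lemma 4.** *For every $|\varphi|\le1$ and every level $1\le \ell<r$, $\ N^{\ell/2}\|\psi\|_{P\wedge Q}\lesssim N^{\kappa/2}$.*

*Proof.* We have $P_S\wedge Q_S\le\sum_{f,g}a^f_S\wedge a^g_S$, where $f$ runs over the nodes of $P$ and $g$ over those of $Q$. For any $W\subseteq\{f,g\}\cap[\ell+1]$,
$$\|\Psi^t\|_{a^f\wedge a^g}\le2^\ell G_W(t).\tag{7}$$
This follows from Lemma 2(b), and from Lemma 2(c) applied to the $i\in W$ with the largest $t_i$.

We can choose $|W|=2$ when $\ell=r-1$, and $|W|=1$ when $\ell=r-2$. At lower levels we take $W=\emptyset$. Now average (7) over $t$, using Minkowski's inequality and Lemma 3.

For $F\ge3$, every level gives $O(N^{r-3})$. For $F=2$, levels $3,2,1$ give $N^{3/2}$, $N\log(2N)$ and $N$. For $F=1$, the only level gives $N^{1/2}$. In each case the bound is $O(N^{\kappa/2})$. ∎

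Take $\varphi=\operatorname{sign}(P-Q)$. Lemma 2(a), inequality (5) and Lemma 4 give
$$\|P-Q\|_1\lesssim N^{r-1}h^2+N^{\kappa/2}h.$$
If $N^{r-1}h^2\le1$, the first term is at most its square root, and hence at most $N^{\kappa/2}h$. Otherwise $N^{\kappa/2}h\ge1$, while $\|P-Q\|_1\le2$. In both cases,
$$\|P-Q\|_1\lesssim N^{\kappa/2}h.\tag{8}$$

### B. Classes of small weight

Theorem 3 needs the fact that (8) improves when one class is very light.

**Lemma 5.** *Let $F\ge4$. If a component of $P$ or $Q$ has weight $\mu\le N^{-5}$, then*
$$\|P-Q\|_1\lesssim N^{r-7/2}h+N^{r-1}h^2+\mu N^{3(r-1)/4}.$$

*Proof.* Make this component the last node $a^r$. Take $\varphi=\operatorname{sign}(P-Q)$ and $\tau=N^{-1/2}$. In Lemma 2(a), split the average over $t$ at level $r-1$ according to whether $t_r>\tau$.

For $t_r>\tau$, Lemma 2(b) shows that only the node $a^r$ contributes. By Cauchy–Schwarz and Lemma 2(c), its contribution is at most
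$$\mu N^{(r-1)/2}\prod_{k<r}\big(\tau^{-1/2}+t_k^{-1/2}\big).$$
By (6), the mean of this quantity is $O(\mu(N/\tau)^{(r-1)/2})=O(\mu N^{3(r-1)/4})$.

To all remaining terms apply (5), with
$$P_S\wedge Q_S\le\mu a^r_S+\sum_{f,g\ne r}a^f_S\wedge a^g_S .$$
The measure $\mu a^r_S$ contributes $O(\sqrt\mu\,N^{r-1}h)=O(N^{r-7/2}h)$. For a pair $f,g\ne r$, use (7) and Lemma 3 as follows.

- At level $r-1$, take $|W|=2$ and keep the indicator of $t_r\le\tau$. This gives $O(\tau N^{r-3}h)$.
- At levels $r-2$ and $r-3$, we can now take $|W|=2$ and $|W|=1$, respectively. Each gives $O(N^{r-4}h)$.
- At lower levels, $W=\emptyset$ gives $O(N^{r-4}h)$.

The first terms of (5) add up to $O(N^{r-1}h^2)$. ∎

### C. General observation rates

We now prove (3). Group the variables into $B$ blocks and regard each block as one variable. Both PMFs still have rank at most $F$, and the constant in (8) does not depend on the alphabets.

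In Model B, let $B=\lceil(r-1)/p\rceil$ and put each variable in a uniformly random block, independently. An empty block is a constant variable. In Model U, permute the variables at random and cut them into blocks of size $\lfloor d/(r-1)\rfloor$, the last possibly shorter.

In both cases $r-1\le B\le3(r-1)/p$. Moreover, the union of any $r-1$ specified blocks can be coupled to be a subset of the observed set $S$. Its expected squared Hellinger distance is therefore at most $h^2$. Apply the square of (8) to the blocks and average over the grouping. This gives $\|P-Q\|_1^2\lesssim B^\kappa h^2$, which is (3). ∎

## V. Estimation Based on a Two-Stage Fit

### A. The first stage

Let $\mathcal N$ be the set of parameter vectors $\theta=(\lambda,a^1,\dots,a^F)$ whose entries are multiples of $1/K$, where $K=100M(N+1)\max\{I,F\}$. Put $L=\log(NIM)$, so that $\log|\mathcal N|\lesssim NIL$.

Every $P\in\mathcal P_F$ is within $1/(100M)$ in $\ell_1$ of some $P_\theta$ with $\theta\in\mathcal N$. This replacement changes the law of up to $2M$ records by at most $0.01$ in total variation. We may therefore assume that $P=P_{\theta^*}$ with $\theta^*\in\mathcal N$, provided that our failure probability is below $0.09$.

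Let $\tilde\theta$ maximize the likelihood of $M$ records over $\mathcal N$. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $\theta$ is at least as likely as $\theta^*$ with probability at most $(1-h(P_\theta,P)^2/2)^M$. A union bound shows that, with probability at least $0.99$,
$$h(P_{\tilde\theta},P)\le h_0:=\sqrt{C_0NIL/M},\tag{9}$$
where $C_0\ge1$ depends only on $F$. Together with (3), this proves the upper bound of Theorem 2.

### B. The second stage

We prove the upper bound of Theorem 3, so $r\ge44$. By discarding entries at random we may assume that $d=r-1$. We use $2M$ records, which affects only the constant. Put
$$\rho=N^{r-7/2}h_0\asymp N^{2F-3}\sqrt{L/M}.$$
The goal is an error of $O(\rho)$, so we may assume that $\rho\le1$.

From the first $M$ records form the set
$$\mathcal C=\{\theta\in\mathcal N:h(P_\theta,P_{\tilde\theta})\le h_0\}.$$
Condition on these records and on the event (9), so that $\theta^*\in\mathcal C$. Any two members of $\mathcal C$ are within $2h_0$ in the distance $h$. By (4), their marginals of order $\ell<r$ differ entrywise by $O(N^{\ell/2}h_0)$.

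Define
$$\mu_0=\rho N^{-3(r-1)/4}=h_0N^{(r-11)/4}\le N^{-5}.$$
If some member of $\mathcal C$ has a weight below $\mu_0$, we output it. Its error is $O(\rho)$ by Lemma 5. From now on, all weights of all members of $\mathcal C$ are at least $\mu_0$.

The next lemma shows that only a bounded number of parameters remain undetermined.

**Lemma 6.** *The set $\mathcal C$ can be split into $e^{O(L)}$ cells such that any $\theta,\theta'$ in the same cell satisfy*
$$\max_{f,n,x}|a^f_n(x)-a'^f_n(x)|\lesssim N^{-7/2},\qquad\|P_\theta-P_{\theta'}\|_1\lesssim\rho.$$

*Proof.* A *pattern* $w=(T,x_T)$ assigns values to a set $T$ of variables, and its order is $|T|$. Put
$$v_\theta(w)=\big(a^f_T(x_T)\big)_{f\le F},\qquad\langle u,v\rangle_\lambda=\sum_f\lambda_fu_fv_f .$$
For patterns on disjoint sets, $\langle v_\theta(w),v_\theta(w')\rangle_\lambda$ is their joint probability under $P_\theta$.

*The cells.* For each $k\in\{1,F-1\}$, consider the vectors $v_\theta(w)$ over all patterns of order at most $k$. Select among them a basis of their span with maximum volume. By Cramer's rule, each of the vectors is a combination of the selected ones with coefficients in $[-1,1]$. At most $F^2$ variables occur in the selected patterns. Call them *special*.

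Label $\theta$ by its two lists of selected patterns, together with its weights and the factor entries of its special variables, rounded down to multiples of $Nh_0$. There are $e^{O(L)}$ labels. A cell consists of all members with one label.

*Closeness of the factors.* Let $\theta,\theta'$ share a label, and put $u_{n,x}=(a^f_n(x)-a'^f_n(x))_{f\le F}$. We claim that, for $k\in\{1,F-1\}$ and every pattern $w$ of order at most $k$,
$$|\langle u_{n,x},v_\theta(w)\rangle_\lambda|+|\langle u_{n,x},v_{\theta'}(w)\rangle_\lambda|\lesssim N^{(k+1)/2}h_0.\tag{10}$$

If $n$ is special, this holds because $\|u_{n,x}\|_\infty\le Nh_0$. Suppose that $n$ is not special, and first let $w$ be a selected pattern. Then $w$ does not involve $n$. The probabilities of the event $\{X_n=x\}\cap w$ under $P_\theta$ and $P_{\theta'}$ differ by $O(N^{(k+1)/2}h_0)$. Also, $\lambda-\lambda'$ and $v_\theta(w)-v_{\theta'}(w)$ are $O(Nh_0)$. Subtracting the two inner product formulas for this probability gives (10) for selected $w$. The same patterns were selected for $\theta$ and $\theta'$, so the bounded coefficients extend (10) to all $w$, including those that involve $n$.

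Take $k=1$ and $w=(\{n\},x)$ in (10) and subtract. We obtain
$$\langle u_{n,x},u_{n,x}\rangle_\lambda\lesssim Nh_0.\tag{11}$$
Hence $\|u_{n,x}\|_\infty^2\lesssim Nh_0/\mu_0=N^{(15-r)/4}\le N^{-7}$. This is the first assertion, and it is where $F\ge22$ is used.

*Closeness of the PMFs.* Put $\delta^f_n=a^f_n-a'^f_n$. Telescoping twice gives
$$P_\theta-P_{\theta'}=\sum_n\sum_f\lambda_f\,\delta^f_n\otimes a^f_{[N]\setminus\{n\}}+\Delta,$$
where, by (11),
$$\|\Delta\|_1\le\|\lambda-\lambda'\|_1+\sum_f\lambda_f\Big(\sum_n\|\delta^f_n\|_1\Big)^2\lesssim N^3h_0 .$$

For fixed $n$ and $x$, the array $\sum_f\lambda_f\delta_n^f(x)\,a^f_{[N]\setminus\{n\}}$ is a combination of $F$ nodes. Its marginals of order below $F$ have entries $\langle u_{n,x},v_\theta(w)\rangle_\lambda$. By (2) and (10), its $\ell_1$ norm is $O(N^{F-1}N^{F/2}h_0)$. Summing over $n$ and $x$ gives $\|P_\theta-P_{\theta'}\|_1\lesssim N^{3F/2}h_0\le\rho$. ∎

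Choose a representative in each cell, and now let $\theta'$ denote the representative of the cell of $\theta$. For $\theta,\vartheta\in\mathcal C$, form the functions $\psi_T$ of Section II with
$$\varphi=\operatorname{sign}(P_{\theta'}-P_{\vartheta'}),$$
using as nodes the components of $\theta$ followed by those of $\vartheta$. Thus $\varphi$ depends only on the cells, whereas the nodes are exact. Define a statistic of one record by
$$Z_{\theta,\vartheta}=\sum_{\emptyset\ne T\subseteq S}\frac{\psi_T(X_T)}{\pi_{|T|}},\qquad\pi_\ell=\binom{r-1}{\ell}\Big/\binom N\ell .$$

Here $\pi_\ell\gtrsim N^{-\ell}$ is the probability that $S$ contains a given set of size $\ell$. So Lemmas 2(a) and 6 give
$$\mathbb E_\theta Z_{\theta,\vartheta}-\mathbb E_\vartheta Z_{\theta,\vartheta}=\langle\varphi,P_\theta-P_\vartheta\rangle\ge\|P_\theta-P_\vartheta\|_1-O(\rho).\tag{12}$$
Let $\bar Z_{\theta,\vartheta}$ be the mean of this statistic over the last $M$ records.

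**Lemma 7.** *With probability at least $0.98$, $\ \max_{\theta,\vartheta\in\mathcal C}|\bar Z_{\theta,\vartheta}-\mathbb E_{\theta^*}Z_{\theta,\vartheta}|\lesssim\rho$.*

*Proof.* First consider a pair of representatives, with PMFs $P'$ and $Q'$. Then $|Z|\lesssim N^{r-1}$. For every $T$,
$$\sqrt{P_T}\le\sqrt{P'_T\wedge Q'_T}+\big|\sqrt{P_T}-\sqrt{P'_T}\big|+\big|\sqrt{P_T}-\sqrt{Q'_T}\big| .$$
Lemma 4 and (4) therefore yield
$$\mathbb E_{\theta^*}Z^2\lesssim\sum_{\ell=1}^{r-1}N^\ell\sum_{|T|=\ell}\|\psi_T\|^2_{L^2(P_T)}\lesssim N^{2r-6}+N^{2r-2}h_0^2\lesssim N^{2r-6},$$
where we used $h_0\le N^{7/2-r}$.

There are $e^{O(L)}$ pairs of representatives. By Bernstein's inequality, with probability at least $0.99$ all their deviations are
$$O\big(N^{r-3}\sqrt{L/M}+N^{r-1}L/M\big)=O(\rho+N^{r-2}h_0^2)=O(\rho).$$

For a general pair, $Z_{\theta,\vartheta}$ and $Z_{\theta',\vartheta'}$ use the same $\varphi$. By Lemmas 2(d) and 6, their difference is bounded by
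$$O(N^{r-1}\cdot N\cdot N^{-7/2})=O(N^{r-7/2}).$$
Apply Hoeffding's inequality and a union bound over at most $|\mathcal N|^2$ pairs. With probability at least $0.99$, the deviations of all these differences are $O(N^{r-7/2}h_0)=O(\rho)$. ∎

Finally, output the $\hat\theta\in\mathcal C$ that minimizes
$$\max_{\theta,\vartheta\in\mathcal C}\big|\bar Z_{\theta,\vartheta}-\mathbb E_{\hat\theta}Z_{\theta,\vartheta}\big|.$$
By Lemma 7, the value of this criterion at $\theta^*$ is $O(\rho)$, and hence so is its value at $\hat\theta$. Every statistic $Z_{\theta,\vartheta}$ therefore has the same mean under $\hat\theta$ and $\theta^*$, up to $O(\rho)$. Applying (12) to the pair $(\hat\theta,\theta^*)$ gives $\|P_{\hat\theta}-P\|_1\lesssim\rho$. This proves the upper bound of Theorem 3. ∎

## VI. Worst-Case Examples

We start from the classical moment matching construction for binomial mixtures [7], and then add a shared class. Let $b^z$ be the product of $N$ Bernoulli PMFs with parameter $z/N$. For an odd $s\le2F-1$ and $0<\delta\le1/s$, let $\nu$ be the signed measure with mass
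$$2^{1-s}(-1)^i\binom si\quad\text{at}\quad z=1+i\delta,\qquad i=0,\dots,s.$$
Its positive and negative parts are probability measures with $(s+1)/2$ atoms each. Let $P^0$ and $Q^0$ be the corresponding mixtures of the $b^z$, and put $D=P^0-Q^0$.

By the mean value theorem for finite differences, every polynomial $g$ satisfies
$$\Big|\int g\,d\nu\Big|=2^{1-s}\delta^s|g^{(s)}(\xi)|\quad\text{for some }\xi\in[1,2].\tag{13}$$
Apply this to $g(z)=(1-z/N)^N$, the probability of the all-zero outcome. Since $N\ge\max\{4,s\}$, we have $|g^{(s)}|\ge s!/(16s^s)$ on $[1,2]$. Hence
$$\|D\|_1\gtrsim\delta^s.\tag{14}$$

Now let $1\le y\le N/2$ with $py\le1$, and put $u=y/N$. The functions $\prod_{n\in T}(x_n-u)/\sqrt{u(1-u)}$, for $T\subseteq S$, form an orthonormal basis of $L^2(b_S^y)$. Parseval's identity gives
$$\sum_{x_S}\frac{D_S(x_S)^2}{b^y_S(x_S)}=\sum_j\binom{|S|}j\frac{\big(\int(z-y)^j\,d\nu\big)^2}{N^{2j}\,(u(1-u))^j}.$$

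The terms with $j<s$ vanish. For $j\ge s$, (13) bounds the integral in absolute value by $\delta^sj^sy^{j-s}$, because $|z-y|\le y$ on $[1,2]$. Also $u(1-u)\ge y/(2N)$, and $\mathbb E\binom{|S|}j\le(pN)^j/j!$ in both models. Therefore
$$\mathbb E_S\sum_{x_S}\frac{D_S(x_S)^2}{b^y_S(x_S)}\le\frac{\delta^{2s}}{y^{2s}}\sum_{j\ge s}\frac{j^{2s}(2py)^j}{j!}\lesssim\delta^{2s}\Big(\frac py\Big)^s.\tag{15}$$
We combine this with the inequality $H^2(P,Q)\le\sum(P-Q)^2/(P+Q)$.

### A. No shared class

Take $s=2F-1$, $y=1$, $P=P^0$ and $Q=Q^0$. Since $P\ge2^{1-s}b^1$, inequality (15) gives
$$h^2\lesssim\delta^{2s}p^{2F-1}.$$
This is the required bound for $F\le2$. For every $F$, the two PMFs also agree on all marginals of order at most $2F-2$. Thus the restriction $d\ge2F-1$ in Model U is necessary.

### B. One shared class

For $F\ge3$, take $s=2F-3$ and $y=\max\{1,1/(2p)\}$. The assumptions $pN\ge1$ and $N\ge4$ ensure that $y\le N/2$. Put
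$$P=\tfrac12(P^0+b^y),\qquad Q=\tfrac12(Q^0+b^y).$$
Both belong to $\mathcal P_F$, and $P+Q\ge b^y$. Since $p/y\le2p^2$, inequality (15) gives
$$h^2\lesssim\delta^{2s}p^{4F-6}.$$

In each case, (14) lets us choose $\delta^s\asymp\varepsilon$ so that $\|P-Q\|_1\ge\varepsilon$. This proves the converse part of Theorem 1.

The laws of $M$ records under $P$ and $Q$ are at total variation distance at most $\sqrt M\,h$. Choose $\varepsilon$ to be a small constant times $\min\{1,(Mp^\kappa)^{-1/2}\}$, so that this distance is at most $1/2$. No estimator can then have error below $\varepsilon/2$ with probability $0.9$ under both PMFs. This proves the lower bounds of Theorems 2 and 3. ∎

## VII. Conclusion

We determined the worst-case cost of randomly missing entries for testing between joint PMFs of rank at most $F$. For $F\ge3$ its exponent is $4F-6$, nearly twice the marginal order needed for identifiability. For fixed $F\ge22$, fixed alphabets and records of fixed length $d\ge2F-1$, the same exponent gives the minimax cost of estimating the entire PMF, up to a logarithm.

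Outside that regime, our estimation bounds leave a gap of a factor $NI$, times a logarithm, in the number of records. The threshold 22 comes from Lemma 6, and we have no reason to think it is necessary. Our estimators search exponentially large sets, so the results concern sample size and not running time.
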